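\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,bbm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ind}{\mathbbm 1}
\newcommand{\Jb}{\bar J_{\mathrm{LRA}}}
\newcommand{\Db}{\bar D_{\mathrm{LRA}}}
\newcommand{\hb}{h_{\mathrm b}}
\newcommand{\he}{h_{\mathrm e}}
\newcommand{\tdev}{\tau_{\mathrm{dev}}}
\newcommand{\thold}{\tau_{\mathrm{hold}}}
\newcommand{\msep}{\mu_{\mathrm{sep}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Legitimate Reconstruction Advantage in Finite-Memory Wiretapped Remote Monitoring: Closed Forms and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies legitimate reconstruction advantage (LRA), the event that the intended receiver of an $N$-state Markov source is correct while an eavesdropper is wrong. Li and Pappas characterized its probability and persistence for randomized stationary (RS) transmission, independent memoryless erasures, and zero-order-hold (ZOH) receivers, at a cost of $\mathcal O(N^6)$ operations for persistence. We give a closed form for the entire run-length distribution when the policy, the channel, and both reconstruction rules depend on a memory with $M$ states. We assume that the source and memory have a unique joint stationary distribution, and that each receiver gets samples at a positive rate and outputs them on arrival. If at least one receiver uses ZOH, both metrics take $\mathcal O((NM)^\theta)$ arithmetic operations for every $\theta$ above the matrix multiplication exponent $\omega$, including $\theta=3$. Straight-line programs cannot achieve an exponent below $\omega$, even in the original model. We then consider RS transmission over a memoryless channel, with a ZOH legitimate receiver and an eavesdropper who uses her last sample and its truncated age. For every irreducible source, we determine the rare-transmission limits with explicit error bounds, which proves a factorization previously established for two source families. We also maximize either metric to within $\epsilon$ using $\mathcal O(\log\kappa\,\log(\kappa/\epsilon))$ evaluations, where $\kappa$ is an explicit time scale of the system.
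\end{abstract}

\section{Introduction}
A remote monitor follows a physical process through samples sent over a wireless link. Any nearby device may capture some of these samples and follow the process too. Each transmission can therefore help both the intended receiver and an eavesdropper, and the designer needs to know how often, and for how long, only the intended receiver has the correct state.

Wiretap coding measures the secrecy of a message~\cite{Wyner}. For evolving sources, security has been measured by comparing the information ages or version ages of the two receivers~\cite{Chen,Wang}, or their estimation errors~\cite{Tsiamis}. Li and Pappas introduced the joint event that the legitimate receiver is correct and the eavesdropper is not, first for binary sources~\cite{LPa} and then, under the name legitimate reconstruction advantage (LRA), for finite-state ergodic Markov sources~\cite{LP}.

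The latter paper is the closest to ours and, to our knowledge, contains the strongest results on LRA. Its Theorems~1 and~2 give the LRA probability and persistence under randomized stationary (RS) transmission, independent memoryless erasures, and zero-order-hold (ZOH) reconstruction at both receivers. For an $N$-state source, the persistence formula inverts a matrix of order $N(N-1)$, and the stated cost of optimizing it on a grid of spacing $\epsilon$ is $\mathcal O(N^6/\epsilon)$. Faster optimization and a factorization of the rare-transmission limits are proved for two-state and uniform-transition sources. For other sources the factorization is supported by numerical evidence, and source-aware eavesdroppers are left to future work.

Richer policies and estimators have been analyzed without an eavesdropper. Periodic, change-aware, and acknowledgment-based sampling are compared in~\cite{SKP}, and age-dependent estimators, including maximum a posteriori (MAP) estimators, are studied in~\cite{LUA}. These single-receiver analyses do not determine the joint event.

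We consider two questions: \emph{(i) how far the closed-form characterization extends beyond RS transmission and ZOH reconstruction}, and \emph{(ii) what it costs to evaluate and optimize the metrics for an arbitrary source}. Throughout, $\omega\in[2,3)$ is the exponent of matrix multiplication and $\theta>\omega$ is fixed. Ordinary matrix arithmetic corresponds to $\theta=3$. Our contributions are as follows.

(1) We extend the main theorems of~\cite{LP} to policies, channels, and reconstruction rules with an $M$-state memory, under the uniqueness and reception conditions (A1)--(A3) of Section~\ref{sec:model}. One formula gives the probability, the persistence, and the full run-length distribution (Theorems~\ref{thm:stat} and~\ref{thm:main}). If either receiver uses ZOH, its evaluation takes $\mathcal O((NM)^\theta)$ operations. In the model of~\cite{LP}, this reduces the cost of persistence from $\mathcal O(N^6)$ to $\mathcal O(N^3)$ with ordinary arithmetic. For exact evaluation by straight-line programs in that model, the optimal exponent of both metrics is $\omega$ (Theorem~\ref{thm:lower}).

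(2) For RS transmission over a memoryless channel, with a ZOH legitimate receiver and an eavesdropper who uses her last sample and its truncated age, we determine the rare-transmission limits of every irreducible source (Theorem~\ref{thm:rare}). With a ZOH eavesdropper, this proves the factorization suggested in~\cite{LP}. With a MAP eavesdropper and an aperiodic source having a unique most likely state, the limits do not depend on the channel.

(3) In the same setting, we find an $\epsilon$-optimal transmission probability with $\mathcal O(\log\kappa\,\log(\kappa/\epsilon))$ evaluations, where $\kappa$ is the time scale defined in~\eqref{eq:kappa} (Theorem~\ref{thm:opt}). A global method is needed: already in the model of~\cite{LP}, the LRA probability can have $N/2$ strict local maxima (Theorem~\ref{thm:modes}).

The proofs use several known ideas. We keep the tail-sum argument for persistence from~\cite{LP}. Obtaining the fundamental matrices for many absorbing sets from one inverse is a Schur-complement technique, used for random walks in~\cite{GZB}. The lower bound uses the methods of Strassen~\cite{Str73} and Baur and Strassen~\cite{BS}; related reductions for spectral sums appear in~\cite{Musco}. The optimizer combines fast root finding~\cite{Pan,NR} with piecewise polynomial approximation on a graded mesh, a classical device applied to root isolation in~\cite{Moroz}.

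\section{System Model}\label{sec:model}
A transmitter (Alice) reports a Markov source to a legitimate receiver (Bob) in the presence of an eavesdropper (Eve). We describe the system and then recall the metrics. Distributions are row vectors, $\mb 1$ is the all-one column vector, and $\|\cdot\|$ is the maximum absolute row sum. Operations are exact and have unit cost.

\subsection{Remote Monitoring System Model}
\subsubsection{Source Process}
The source $\{X_t\}_{t\ge1}$ is an irreducible Markov chain on $\mathcal N=\{1,\ldots,N\}$, $N\ge2$, with transition matrix $\mb Q$ and stationary distribution $\mb v$. It may be periodic.

\subsubsection{Transmission Policy and Erasure Wiretap Channel}
The memory of the system is a variable $W_t$ in a set $\mathcal M$ of size $M$. Write $Z_t=(X_t,W_t)\in\mathcal Z=\mathcal N\times\mathcal M$ and $L=NM$. For $r\in\{\mathrm b,\mathrm e\}$, let $U_t^r=1$ if receiver $r$ gets the sample $X_t$ in slot $t$, and let $U_t^r=0$ otherwise. The policy and channel are specified by four nonnegative $L\times L$ matrices:
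\[
\Pr[Z_{t+1}=z',\,U_{t+1}^{\mathrm b}=i,\,U_{t+1}^{\mathrm e}=j\mid\text{history up to slot }t]=[\mb K_{ij}]_{Z_t,z'},\qquad i,j\in\{0,1\}.
\]
Their sum $\mb K$ is stochastic and moves the source coordinate according to $\mb Q$. Put $\mb K_{i\bullet}=\mb K_{i0}+\mb K_{i1}$ and $\mb K_{\bullet j}=\mb K_{0j}+\mb K_{1j}$.

The memory can hold the phase of a periodic schedule, the states of Markov-modulated links, or Alice's record of the last acknowledged sample. Correlated erasures, state-dependent transmission, and change-aware transmission need only $M=1$.

\subsubsection{Receiver Observation and Reconstruction}
Receiver $r$ stores its latest sample $Y_t^r\in\mathcal N$, initialized arbitrarily, and outputs
\[
\hat X_t^r=\varphi^r(Y_t^r,W_t)\in\mathcal N .
\]
The ZOH rule is $\varphi^r(a,m)=a$. We make three assumptions.
\begin{itemize}
\item[(A1)] $\mb K$ has a unique stationary distribution $\mb w$.
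\item[(A2)] Both reception rates are positive: $\mb w\mb K_{1\bullet}\mb 1>0$ and $\mb w\mb K_{\bullet1}\mb 1>0$.
\item[(A3)] A sample is output in the slot in which it arrives. That is, $\varphi^{\mathrm b}(x,m)=x$ if column $(x,m)$ of $\mb K_{1\bullet}$ is nonzero, and $\varphi^{\mathrm e}(x,m)=x$ if column $(x,m)$ of $\mb K_{\bullet1}$ is nonzero.
\end{itemize}

\subsubsection{Adversary Model}
Eve is passive. Her rule may be designed with knowledge of $\mb Q$ and may use any part of the memory that she observes, such as the truncated age of her sample. Our results describe performance against a given rule of this kind.

\subsection{Legitimate Reconstruction Advantage Metrics}
\begin{definition}[Li and Pappas~\cite{LP}]
Slot $t$ is an LRA slot if $\hat X_t^{\mathrm b}=X_t\ne\hat X_t^{\mathrm e}$. Let $J_{\mathrm{LRA}}[t]$ be the indicator of this event, and let $D_{\mathrm{LRA}}[t]$ be the largest $d\in\{0,\ldots,t\}$ such that $t-d+1,\ldots,t$ are all LRA slots. The LRA probability and persistence are
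\[
\Jb=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,J_{\mathrm{LRA}}[t],\qquad
\Db=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,D_{\mathrm{LRA}}[t].
\]
\end{definition}

\begin{definition}
The run-length generating function is
\[
\Phi(\zeta)=\sum_{d\ge1}\nu_d\,\zeta^{d-1},\qquad
\nu_d=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[D_{\mathrm{LRA}}[t]\ge d],\qquad 0\le\zeta\le1 .
\]
\end{definition}
The existence of these limits is part of Theorem~\ref{thm:main}.

\section{General Performance Characterization}
This section assumes only (A1)--(A3). We first find the stationary distribution of the whole system and then express the metrics through matrices of order at most $L$.

\subsection{System Analysis}
The composite state $S_t=(Z_t,Y_t^{\mathrm b},Y_t^{\mathrm e})$ takes $N^3M$ values.

\begin{lemma}[Markovianity and Reception]\label{lem:markov}
The process $\{S_t\}$ is a time-homogeneous Markov chain. The matrices $\mb K_{0\bullet}$, $\mb K_{\bullet0}$, and $\mb K_{00}$ have spectral radius less than one.
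\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stat}.
\end{IEEEproof}

Let $\mb E_a$ be the diagonal $0$--$1$ matrix that selects $\{a\}\times\mathcal M$, and define
\begin{equation}\label{eq:marg}
\bs\alpha_a=\mb w\mb K_{1\bullet}\mb E_a(\mb I-\mb K_{0\bullet})^{-1},\qquad
\bs\beta_b=\mb w\mb K_{\bullet1}\mb E_b(\mb I-\mb K_{\bullet0})^{-1}.
\end{equation}

\begin{theorem}[Stationary Distribution]\label{thm:stat}
Under (A1)--(A3), $\{S_t\}$ has a unique stationary distribution. The probability of $(z,a,b)$ is entry $z$ of
\begin{equation}\label{eq:stat}
\bs\pi_{a,b}=\big[\ind(a=b)\,\mb w\mb K_{11}\mb E_a+\bs\beta_b\mb K_{10}\mb E_a+\bs\alpha_a\mb K_{01}\mb E_b\big](\mb I-\mb K_{00})^{-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stat}.
\end{IEEEproof}

The derivation in~\cite{LP} conditions on the two ages and needs them to be independent of the source. We instead solve the balance equations one marginal at a time, which allows source-dependent transmission.

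\subsection{Metric Analysis}
When Bob is correct, his stored sample and the memory determine the source state. For $y=(a,m)\in\mathcal Z$, write $\bar y=(\varphi^{\mathrm b}(a,m),m)$ for the corresponding value of $Z_t$. With $y'=(a',m')$, define
\begin{align*}
[\bs\sigma_b]_y&=[\bs\pi_{a,b}]_{\bar y},\\
[\mb T]_{y,y'}&=[\mb K_{10}]_{\bar y,y'}+\ind(a'=a)\,[\mb K_{00}]_{\bar y,\bar y'},\\
\mathcal C_b&=\{(a,m)\in\mathcal Z:\varphi^{\mathrm b}(a,m)=\varphi^{\mathrm e}(b,m)\}.
\end{align*}
The matrix $\mb T$ describes a slot in which Bob stays correct and Eve receives nothing. It does not depend on Eve's sample $b$, which enters only through the set $\mathcal C_b$ on which her output agrees with Bob's. One inverse can therefore serve all values of $b$.

\begin{theorem}[Stationary LRA Metrics]\label{thm:main}
Under (A1)--(A3), the limits in Section~\ref{sec:model} exist and do not depend on the initial state, and $\Jb=\Phi(0)$ and $\Db=\Phi(1)$. For $0\le\zeta\le1$, put $\mb G=(\mb I-\zeta\mb T)^{-1}$ and $\mb g=\mb G\mb 1$. Then
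\begin{equation}\label{eq:main}
\Phi(\zeta)=\sum_{b\in\mathcal N}\bs\sigma_b\Big(\mb g-\mb G_{\mathcal Z,\mathcal C_b}\,(\mb G_{\mathcal C_b,\mathcal C_b})^{-1}\,\mb g_{\mathcal C_b}\Big),
\end{equation}
where set subscripts select submatrices, all inverses exist, and the subtracted term is zero if $\mathcal C_b$ is empty.

The probability $\Jb$ can be computed in $\mathcal O(L^\theta)$ arithmetic operations. Each value $\Phi(\zeta)$, including $\Db$, can be computed in $\mathcal O(L^\theta)$ operations if at least one receiver uses ZOH, and in $\mathcal O(NL^\theta)$ operations otherwise.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\section{Randomized Stationary Specializations}\label{sec:rs}
We now specialize to the following \emph{RS model}. Alice transmits independently in each slot with probability $p\in(0,1]$. The pair of link states of Bob and Eve is independent across slots and equals $(i,j)$ with probability $h_{ij}$, where $1$ denotes success. The source, decisions, and channel are mutually independent. Put
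\[
\hb=h_{11}+h_{10},\qquad \he=h_{11}+h_{01},\qquad h=1-h_{00}=\he+h_{10},
\]
and assume $\hb,\he>0$.

Bob uses ZOH. Eve outputs $\varphi_k(b)$ when her sample $b$ has age $k$. Here $\varphi_0$ is the identity, and there is a fixed $k_0\ge0$ with $\varphi_k=\varphi_{k_0}$ for all $k\ge k_0$. Her rule does not vary with $p$. Taking $W_t$ to be her age truncated at $k_0$ gives $M=k_0+1$. Assumptions (A2) and (A3) are immediate. Assumption (A1) holds because $W_t$ is determined by her last $k_0$ reception indicators, which are independent of the source.

The case $k_0=0$ with independent links is the model of~\cite{LP}. We call it the \emph{baseline model}.

\subsection{Algebraic Metric Expressions}
Let $\bs\Delta$ be the diagonal part of $\mb Q$, and define
\begin{equation}\label{eq:RT}
\mb R(z)=z\big(\mb I-(1-z)\mb Q\big)^{-1},\qquad
\mb T_p=(1-p\he)\bs\Delta+ph_{10}(\mb Q-\bs\Delta).
\end{equation}
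The matrix $\mb R(z)$ is stochastic for $0<z\le1$.

\begin{corollary}\label{cor:rs}
In the RS model, the stationary distribution of $(X_t,Y_t^{\mathrm b},Y_t^{\mathrm e})$ is
\begin{align}
\pi(x,a,b)={}&\frac{h_{11}}h\ind(a=b)\,v_a[\mb R(ph)]_{a,x}
+\frac{h_{10}}h v_b[\mb Q\mb R(p\he)]_{b,a}[\mb R(ph)]_{a,x}\nonumber\\
&+\frac{h_{01}}h v_a[\mb Q\mb R(p\hb)]_{a,b}[\mb R(ph)]_{b,x}.\label{eq:pi}
\end{align}
If $k_0=0$, then, with $\mb G=(\mb I-\mb T_p)^{-1}$ and $\mb g=\mb G\mb 1$,
\begin{equation}\label{eq:zoh}
\Jb=\sum_b\sum_{x\ne b}\pi(x,x,b),\qquad
\Db=\sum_b\sum_{x\ne b}\pi(x,x,b)\Big(g_x-\frac{G_{x,b}}{G_{b,b}}\,g_b\Big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The stored samples do not depend on Eve's rule, so we may apply Theorem~\ref{thm:stat} with $M=1$, $\mb K_{00}=(1-ph)\mb Q$, and $\mb K_{ij}=ph_{ij}\mb Q$ otherwise. Then $[\bs\alpha_a]_x=v_a[\mb R(p\hb)]_{a,x}$ and $[\bs\beta_b]_x=v_b[\mb R(p\he)]_{b,x}$, which gives~\eqref{eq:pi}. For $k_0=0$, Theorem~\ref{thm:main} has $\mb T=\mb T_p$ and $\mathcal C_b=\{b\}$.
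\end{IEEEproof}

In the baseline model, \eqref{eq:pi} and the formula for $\Jb$ are those of~\cite{LP}. The new formula for $\Db$ uses only $N\times N$ matrices.

\subsection{Rare-Transmission Limits}
Let $\bs\Pi=\mb 1\mb v$, and let $\bs\Gamma=(\mb I-\mb Q+\bs\Pi)^{-1}-\bs\Pi$ be the deviation matrix of the source. Define
\[
\tdev=\|\bs\Gamma\|,\qquad \thold=\max_x\frac1{1-Q_{x,x}},\qquad \msep=\frac{h_{10}+h_{01}}h .
\]
The first two quantities are finite by irreducibility. The third is the receiver-separation probability of~\cite{LP}. Eve's rule enters through
\[
c_x=\msep\sum_{b:\,\varphi_{k_0}(b)\ne x}v_b+(1-\msep)\,\ind\big(\varphi_{k_0}(x)\ne x\big).
\]

\begin{theorem}[Rare-Transmission Limit]\label{thm:rare}
In the RS model, for every irreducible source and $0<p\le1/2$,
\begin{align*}
\Big|\Jb-\sum_xv_x^2c_x\Big|&\le(2\tdev+k_0)\,p,\\
\Big|\Db-\sum_x\frac{v_x^2c_x}{1-Q_{x,x}}\Big|&\le2\thold(\tdev+\thold+k_0)\,p .
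\end{align*}
In particular, if Eve uses ZOH, then $c_x=\msep(1-v_x)$ and
\begin{equation}\label{eq:factor}
\lim_{p\to0^+}\Jb=\msep\sum_xv_x^2(1-v_x),\qquad
\lim_{p\to0^+}\Db=\msep\sum_x\frac{v_x^2(1-v_x)}{1-Q_{x,x}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rare}.
\end{IEEEproof}

The sums in~\eqref{eq:factor} are the quantities $\mu_{\mathrm{mis}}$ and $\tau_{\mathrm{soj}}$ of~\cite{LP}. Thus Theorem~3 of that paper holds for all irreducible sources, and also for correlated links.

\begin{remark}[Source-Aware Eavesdropper]\label{rem:map}
In the RS model, Eve's posterior distribution of $X_t$ is row $b$ of $\mb Q^k$ when her latest sample is $b$ and has age $k$. Suppose that the source is aperiodic and that $\mb v$ has a unique maximizer $x^*$. Since $\mb Q^k\to\bs\Pi$, her MAP estimate equals $x^*$ for all large $k$, as noted in continuous time in~\cite[Lemma~1]{LUA}. Theorem~\ref{thm:rare} then applies with $c_x=\ind(x\ne x^*)$ and gives
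\[
\lim_{p\to0^+}\Jb=\sum_{x\ne x^*}v_x^2,\qquad
\lim_{p\to0^+}\Db=\sum_{x\ne x^*}\frac{v_x^2}{1-Q_{x,x}} .
\]
Neither limit depends on the channel.
\end{remark}

\section{Transmission Probability Optimization}
We remain in the RS model and choose $p$ to maximize one of the two metrics.

\subsection{Optimality Analysis}
Let $F(p)$ denote $\Jb$ or $\Db$, extended to $p=0$ by Theorem~\ref{thm:rare}. The problem is
\[
\mathscr P1:\quad\sup_{0<p\le1}F(p).
\]
For two-state sources in the baseline model, $\Jb$ has at most one interior peak~\cite{LP}. Larger sources can have many.

\begin{theorem}[Number of Local Maxima]\label{thm:modes}
In the baseline model, $\Jb$ has fewer than $3N$ strict local maxima in $(0,1)$. For $\hb=1$, $\he=1/4$, and every even $N$, there is a symmetric $\mb Q$ with positive entries for which it has at least $N/2$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:modes}.
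\end{IEEEproof}

Global optimization is still inexpensive, because the poles of $F$ stay away from $[0,1]$ in a way that does not depend explicitly on $N$. Define
\begin{equation}\label{eq:kappa}
\kappa=\max\{2,\tdev,\thold,k_0,1/\he\},
\end{equation}
and put $\varrho(0)=1/(4\kappa)$ and $\varrho(q)=\frac12\min\{q,\,1-qh_{10}\}$ for $0<q\le1$.

\begin{lemma}[Pole-Free Discs]\label{lem:disc}
In the RS model, $F$ is rational. For every $q\in[0,1]$, it has no pole in the complex disc $|p-q|\le\varrho(q)$ and satisfies $|F(p)|\le342\kappa^2$ there.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:disc}.
\end{IEEEproof}

\begin{theorem}[Global Optimization]\label{thm:opt}
In the RS model, for every irreducible source, either metric $F$, and $0<\epsilon<1$, a deterministic algorithm finds $\hat p\in(0,1]$ such that
\[
F(\hat p)\ge\sup_{0<p\le1}F(p)-\epsilon .
\]
It evaluates $F$ at $\mathcal O(\log\kappa\,\log(\kappa/\epsilon))$ points. Its total cost is $\widetilde{\mathcal O}(L^\theta\log\kappa\,\log(\kappa/\epsilon))$ operations, where $L=N(k_0+1)$ and $\widetilde{\mathcal O}$ hides factors polylogarithmic in $\log(\kappa/\epsilon)$.
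\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:opt}.
\end{IEEEproof}

\subsection{Complexity Analysis}
We next show that the exponent in Theorem~\ref{thm:main} cannot be lowered below $\omega$. A straight-line program is a fixed sequence of operations $+,-,\times,\div$ on the inputs, real constants, and earlier results. For fixed reconstruction rules, the evaluation procedure of Theorem~\ref{thm:main} is such a program.

\begin{theorem}[Optimal Exponent]\label{thm:lower}
Consider the baseline model with $p=1$, $\hb=1$, $\he=1/2$, and $N=6n$. Suppose that a straight-line program of length $\ell$ computes one of $\Jb$ and $\Db$ from the entries of $\mb Q$, without dividing by zero, for every stochastic $\mb Q$ with positive entries. Then two $n\times n$ matrices can be multiplied in $\mathcal O(\ell)$ operations. Consequently, for either metric in the baseline model, the infimum of the exponents of $N$ achievable by such programs is $\omega$.
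\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Operation Counts for General Sources in the Baseline Model.}
\label{tab:cost}
\begin{tabular}{lll}
\toprule
\textbf{Task}&\textbf{Li and Pappas~\cite{LP}}&\textbf{This paper}\\
\midrule
Evaluate $\Jb$&$\mathcal O(N^3)$&$\mathcal O(N^\theta)$, optimal exponent $\omega$\\
Evaluate $\Db$&$\mathcal O(N^6)$&$\mathcal O(N^\theta)$, optimal exponent $\omega$\\
Optimize $\Jb$&$\mathcal O(N^3/\epsilon)$&$\widetilde{\mathcal O}(N^\theta\log\kappa\,\log(\kappa/\epsilon))$\\
Optimize $\Db$&$\mathcal O(N^6/\epsilon)$&$\widetilde{\mathcal O}(N^\theta\log\kappa\,\log(\kappa/\epsilon))$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:cost} compares the costs. The entries from~\cite{LP} use ordinary matrix arithmetic and should be compared with $\theta=3$, so only the lower bound is new in the first row. In~\cite{LP}, $\epsilon$ is a grid spacing, whereas here it bounds the loss in the objective. Theorem~\ref{thm:lower} concerns exact evaluation and gives no lower bound for approximate optimization.

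\section{Numerical Examples}
The values below are obtained by substitution in exact formulas for two-state sources with independent links.

\subsubsection{Change-Aware Transmission}
Let $Q_{1,2}=Q_{2,1}=0.1$, $\hb=0.9$, and $\he=0.1$, with ZOH at both receivers. By the formulas of~\cite{LP}, the best RS policies give $\Jb\approx0.335$ at $p\approx0.477$ and $\Db\approx2.68$ at $p\approx0.17$.

Suppose instead that Alice transmits exactly when the source changes. This is the case $\mb K_{ij}=h_{ij}(\mb Q-\bs\Delta)+\ind(i=j=0)\bs\Delta$ of Theorem~\ref{thm:main}, and
\[
\Jb=\frac{1-\he}{(2-\hb)(2-\he)}=\frac{90}{209}\approx0.431,\qquad \Db=10\Jb\approx4.31 .
\]
As a direct check, a receiver is correct exactly when it has missed an even number of changes since its last reception, and every LRA run ends at the next change. This policy exceeds both RS optima while transmitting in only one tenth of the slots.

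\subsubsection{Effect of Source-Aware Inference}
Let $Q_{1,2}=0.9$, $Q_{2,1}=0.6$, and $\hb=\he=0.9$, so that $\mb v=(0.4,0.6)$. Against a ZOH eavesdropper, $p=1$ maximizes $\Jb$~\cite[Remark~2]{LP}. Against a MAP eavesdropper, $p=1$ gives at most $1-\he=0.1$, while Remark~\ref{rem:map} gives the limit $0.16$ as $p\to0^+$. Full transmission is then strictly suboptimal.

The corresponding ZOH limit is $(2/11)(0.24)\approx0.044$. Hence the most accurate eavesdropper need not be the one that minimizes LRA.

\subsubsection{Comparison with Grid Search}
In the baseline model, let $Q_{1,2}=Q_{2,1}=\gamma/2$, $\hb=1$, and $\he=1/4$, and fix any finite grid. By~\eqref{eq:two} below, as $\gamma\to0$ the LRA probability tends to zero at every positive grid point. It equals $3/16$ at $p=0$ and tends to $9/40$ at $p=\gamma$. The grid therefore loses at least $3/80$ in the limit. To guarantee a smaller loss, a uniform grid must be refined with the time scale $\tdev=1/\gamma$, which enters Theorem~\ref{thm:opt} only through its logarithm.

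\section{Conclusion}
We extended the closed-form analysis of LRA to finite-memory systems satisfying (A1)--(A3) and obtained the full run-length distribution. In the baseline model, exact straight-line evaluation of either metric has the exponent of matrix multiplication. In the RS model, we determined the rare-transmission limits for all irreducible sources and gave a global optimizer whose number of evaluations is logarithmic in $1/\epsilon$. These results take Eve's rule as given. The smallest LRA that an eavesdropper with unrestricted memory can force, and the best transmission policy against her, remain open.

\appendices

\section{Proofs of Lemma~\ref{lem:markov} and Theorem~\ref{thm:stat}}\label{app:stat}
\subsubsection{Markovianity and Reception}
The state $S_{t+1}$ is a fixed function of $S_t$ and $(Z_{t+1},U_{t+1}^{\mathrm b},U_{t+1}^{\mathrm e})$. Given the history, the law of this triple depends only on $Z_t$. Hence $\{S_t\}$ is a time-homogeneous Markov chain.

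By (A1), $\mb K$ has one recurrent class. This class is the support of $\mb w$ and is reachable from every state. By (A2), it contains a state from which Eve receives in the next slot with positive probability. From any state, she therefore receives within $L$ slots with positive probability, so $\|\mb K_{\bullet0}^L\|<1$. The same argument applies to $\mb K_{0\bullet}$. Finally, $0\le\mb K_{00}\le\mb K_{\bullet0}$ entrywise.

\subsubsection{Stationary Distribution}
A finite chain has at least one stationary distribution. Let $(\bs\pi_{a,b})$ be any such distribution, and put
\[
\bs\alpha'_a=\sum_b\bs\pi_{a,b},\qquad \bs\beta'_b=\sum_a\bs\pi_{a,b},\qquad \mb w'=\sum_{a,b}\bs\pi_{a,b}.
\]
A reception replaces the stored sample by the new source state. Separating the four reception outcomes gives
\begin{equation}\label{eq:balance}
\bs\pi_{a,b}=\bs\pi_{a,b}\mb K_{00}+\bs\beta'_b\mb K_{10}\mb E_a+\bs\alpha'_a\mb K_{01}\mb E_b+\ind(a=b)\,\mb w'\mb K_{11}\mb E_a .
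\end{equation}
Since $\sum_a\mb E_a=\mb I$, summing over $a$ and $b$ yields $\mb w'=\mb w'\mb K$, and so $\mb w'=\mb w$. Summing only over $a$ yields
\[
\bs\beta'_b=\bs\beta'_b\mb K_{\bullet0}+\mb w\mb K_{\bullet1}\mb E_b .
\]
Thus $\bs\beta'_b=\bs\beta_b$ by Lemma~\ref{lem:markov}, and similarly $\bs\alpha'_a=\bs\alpha_a$. Solving~\eqref{eq:balance} for $\bs\pi_{a,b}$ proves both~\eqref{eq:stat} and uniqueness.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsubsection{Run Probabilities}
The composite states in which Bob is correct are exactly the states $(\bar y,a,b)$ with $y=(a,m)\in\mathcal Z$ and $b\in\mathcal N$. Such a state has stationary probability $[\bs\sigma_b]_y$, and it is an LRA state if and only if $y\notin\mathcal C_b$.

Starting there, consider the event that, in the next slot, Eve receives nothing, Bob is correct, and his sample and the memory equal $y'=(a',m')$. There are two cases.
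\begin{itemize}
\item If Bob receives, the new value of $Z$ must be $y'$, and he is then correct by (A3).
\item If he does not receive, then $a'=a$, and the new value of $Z$ must be $\bar y'$.
\end{itemize}
The event therefore has probability $[\mb T]_{y,y'}$. In particular, $\|\mb T^n\|\le\|\mb K_{\bullet0}^n\|$ for all $n$, so $\mb T$ has spectral radius less than one.

Let $\mb O_b$ be the diagonal $0$--$1$ matrix selecting $\mathcal Z\setminus\mathcal C_b$. By (A3), Eve receives nothing in an LRA slot, so her sample stays fixed during a run. Given $S_t=(\bar y,a,b)$, the probability that $t,\ldots,t+d-1$ are all LRA slots is thus $[\mb O_b(\mb T\mb O_b)^{d-1}\mb 1]_y$.

For a finite chain with a unique stationary distribution, the time-averaged laws converge to that distribution from every initial state. Hence
\[
\nu_d=\sum_b\bs\sigma_b\mb O_b(\mb T\mb O_b)^{d-1}\mb 1,
\]
and $\Jb=\nu_1$. Moreover, $\Pr[D_{\mathrm{LRA}}[t]\ge d]\le\|\mb K_{\bullet0}^{d-1}\|$ for every $t$. This bound is summable in $d$, so dominated convergence gives $\Db=\sum_d\nu_d=\Phi(1)$.

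\subsubsection{Reduction to One Inverse}
Fix $b$, and write $\mathcal C=\mathcal C_b$, $\mathcal V=\mathcal Z\setminus\mathcal C$, and $\mb A=\mb I-\zeta\mb T$. The convergent series $\sum_{n\ge0}\mb O_b(\zeta\mb T\mb O_b)^n$ equals $(\mb A_{\mathcal V,\mathcal V})^{-1}$ padded with zeros. It suffices to show that it also equals
\[
\mb H=\mb G-\mb G_{\mathcal Z,\mathcal C}(\mb G_{\mathcal C,\mathcal C})^{-1}\mb G_{\mathcal C,\mathcal Z}.
\]

First suppose that $\mb G_{\mathcal C,\mathcal C}\mb c=0$, and let $\mb f=\mb G_{\mathcal Z,\mathcal C}\mb c$. Then $\mb f$ vanishes on $\mathcal C$, while $\mb A\mb f$ equals $\mb c$ on $\mathcal C$ and vanishes on $\mathcal V$. Thus $\mb A_{\mathcal V,\mathcal V}\mb f_{\mathcal V}=0$, which forces $\mb f=0$ and $\mb c=0$. So $\mb G_{\mathcal C,\mathcal C}$ is invertible.

The rows and columns of $\mb H$ indexed by $\mathcal C$ vanish. Using $\mb A\mb G=\mb I$, we get $\mb A_{\mathcal V,\mathcal V}\mb H_{\mathcal V,\mathcal V}=(\mb A\mb H)_{\mathcal V,\mathcal V}=\mb I$. This proves~\eqref{eq:main}.

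\subsubsection{Operation Count}
A nonsingular real matrix $\mb B$ of order $n$ can be inverted in $\mathcal O(n^\theta)$ operations without branching or division by zero. Indeed, $\mb B^{-1}=(\mb B^{\mathsf T}\mb B)^{-1}\mb B^{\mathsf T}$, and recursive block inversion~\cite{Str69} applies to the positive definite matrix $\mb B^{\mathsf T}\mb B$.

For the uniform distribution $\bs\eta$ on $\mathcal Z$, we have $\mb w=\bs\eta(\mb I-\mb K+\mb 1\bs\eta)^{-1}$. To see that the inverse exists, let $\mb f$ be a right null vector. Multiplication by $\mb w$ gives $\bs\eta\mb f=0$, and hence $\mb K\mb f=\mb f$. By (A1), $\mb f$ is constant, and so it is zero.

Stack the vectors in~\eqref{eq:marg} into two $N\times L$ matrices. A constant number of products and inversions of order at most $L$ gives $\mb w\mb K_{11}$, all $\bs\alpha_a\mb K_{01}$, all $\bs\beta_b\mb K_{10}$, $(\mb I-\mb K_{00})^{-1}$, and $\mb G$. The bracket in~\eqref{eq:stat} is supported on $\{a,b\}\times\mathcal M$, so each of the $NL$ numbers $[\bs\sigma_b]_y$ takes $\mathcal O(M)$ further operations. Their total cost is $\mathcal O(L^2)$, and summing those with $y\notin\mathcal C_b$ gives $\Jb$.

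Term $b$ of~\eqref{eq:main} costs $\mathcal O(L+L|\mathcal C_b|+|\mathcal C_b|^\theta)$, which proves the bound $\mathcal O(NL^\theta)$. If Bob uses ZOH, each pair $(b,m)$ admits exactly one $a$ with $(a,m)\in\mathcal C_b$. If Eve uses ZOH, each pair $(a,m)$ lies in exactly one $\mathcal C_b$. In both cases $\sum_b|\mathcal C_b|=L$, and the total is $\mathcal O(L^\theta)$.

\section{Proof of Theorem~\ref{thm:rare}}\label{app:rare}
\subsubsection{A Common Representation}
Take $\zeta=0$ if $F=\Jb$ and $\zeta=1$ if $F=\Db$. Let $\mb O_{k,b}$ be the $N\times N$ diagonal matrix with entries $\ind(x\ne\varphi_k(b))$. Consider the finite linear system
\begin{equation}\label{eq:u}
\mb u_{k,b}=\mb O_{k,b}(\mb 1+\zeta\mb T_p\mb u_{k+1,b}),\qquad \mb u_{k,b}=\mb u_{k_0,b}\quad(k\ge k_0).
\end{equation}
Whenever $\|\mb T_p\|<1$, including for complex $p$, this system is a contraction. It then has a unique solution, and
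\begin{equation}\label{eq:ubound}
\|\mb u_{k,b}\|\le(1-\zeta\|\mb T_p\|)^{-1}.
\end{equation}
From~\eqref{eq:RT}, we have $\|\mb T_p-\bs\Delta\|\le|p|$ and
\begin{equation}\label{eq:row}
1-\sum_{x'}\big|[\mb T_p]_{x,x'}\big|=Q_{x,x}\big(1-|1-p\he|\big)+(1-Q_{x,x})\big(1-|p|h_{10}\big).
\end{equation}
For $0<p\le1$, this gives $1-\|\mb T_p\|\ge(1-ph_{10})/\thold>0$, since $h_{10}\le1-\he$.

Suppose that the source and Bob's sample both equal $x$, and that Eve's sample is $b$ with age $k$. For $\zeta=0$, $[\mb u_{k,b}]_x$ is the LRA indicator. For $\zeta=1$, first-step analysis shows that it is the expected number of consecutive LRA slots starting with the current one. By Appendix~\ref{app:main}, $F$ is the stationary mean of this quantity, taken as zero when Bob is wrong.

Let $\pi_k(x,a,b)$ be the stationary probability that $(X_t,Y_t^{\mathrm b},Y_t^{\mathrm e})=(x,a,b)$ and Eve's age is $k$. Since $\sum_k\pi_k=\pi$,
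\begin{equation}\label{eq:rep}
F(p)=\sum_{x,b}\pi(x,x,b)[\mb u_{k_0,b}]_x+\sum_{k<k_0}\sum_{x,b}\pi_k(x,x,b)[\mb u_{k,b}-\mb u_{k_0,b}]_x .
\end{equation}

\subsubsection{Limit of the Stationary Distribution}
We have $(\mb I-\mb Q)\mb R(z)=z(\mb I-\mb Q\mb R(z))$, $\bs\Gamma(\mb I-\mb Q)=\mb I-\bs\Pi$, and $\bs\Pi\mb R(z)=\bs\Pi$. Therefore
\begin{equation}\label{eq:res}
\mb R(z)-\bs\Pi=z\bs\Gamma\big(\mb I-\mb Q\mb R(z)\big).
\end{equation}
For $0<z\le1$, it follows that both $\mb R(z)$ and $\mb Q\mb R(z)$ are within $2\tdev z$ of $\bs\Pi$.

Equation~\eqref{eq:pi} is a mixture of three distributions, each obtained from $\mb v$ by at most two steps with these stochastic kernels. Replacing the kernels by $\bs\Pi$ one at a time gives
\[
\|\pi-\pi^\circ\|_1\le4\tdev p,\qquad
\pi^\circ(x,a,b)=v_xv_a\big[\msep v_b+(1-\msep)\ind(a=b)\big].
\]
Hence the means under $\pi$ and $\pi^\circ$ of a function with values in $[0,C]$ differ by at most $2C\tdev p$.

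\subsubsection{Limits of the Metrics}
Eve's age is less than $k_0$ with probability at most $k_0p$. Also,
\[
\sum_b\pi^\circ(x,x,b)\,\ind(x\ne\varphi_{k_0}(b))=v_x^2c_x .
\]
For $\zeta=0$, these facts and~\eqref{eq:rep} prove the bound on $\Jb$.

Now let $\zeta=1$ and $p\le1/2$. By~\eqref{eq:ubound} and~\eqref{eq:row}, all entries of $\mb u_{k,b}$ lie in $[0,2\thold]$. The second sum in~\eqref{eq:rep} is therefore at most $2\thold k_0p$ in absolute value.

Define $[\mb u_b^\circ]_x=\ind(x\ne\varphi_{k_0}(b))/(1-Q_{x,x})$, so that $\mb u_b^\circ=\mb O_{k_0,b}(\mb 1+\bs\Delta\mb u_b^\circ)$. Subtracting this from~\eqref{eq:u} gives
\[
(\mb I-\mb O_{k_0,b}\bs\Delta)(\mb u_{k_0,b}-\mb u_b^\circ)=\mb O_{k_0,b}(\mb T_p-\bs\Delta)\mb u_{k_0,b},
\]
and so $\|\mb u_{k_0,b}-\mb u_b^\circ\|\le2\thold^2p$. In the first sum of~\eqref{eq:rep}, replace $\mb u_{k_0,b}$ by $\mb u_b^\circ$, and then $\pi$ by $\pi^\circ$. These replacements cost at most $2\thold^2p$ and $2\thold\tdev p$. Adding the three errors proves the bound on $\Db$.

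\section{Proof of Theorem~\ref{thm:modes}}\label{app:modes}
\subsubsection{Upper Bound}
Write $\det(\mb I-(1-z)\mb Q)=z\chi(z)$, where $\deg\chi\le N-1$. The entries of $\chi(z)\mb R(z)$ are cofactors and have degree at most $N-1$. By Corollary~\ref{cor:rs}, $\Jb$ is a ratio of polynomials of degree at most $3N-3$, with denominator $\chi(ph)\chi(p\hb)\chi(p\he)$.

A constant function has no strict local maximum. Otherwise $\Jb$ has at most $6N-7$ critical points in $(0,1)$. Since $m$ strict local maxima require at least $2m-1$ critical points, $m<3N$.

\subsubsection{Construction}
For $\hb=1$, $\he=1/4$, and an irreducible symmetric $\mb Q$, Corollary~\ref{cor:rs} gives
\begin{equation}\label{eq:sym}
\Jb=\frac3{4N}\sum_x[\mb R(p)]_{x,x}\big(1-[\mb Q\mb R(p/4)]_{x,x}\big).
\end{equation}
For the symmetric two-state source with flip probability $\gamma/2$, this becomes
\begin{equation}\label{eq:two}
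\Jb=\frac3{16}f_\gamma(p),\qquad
f_\gamma(p)=\Big(1+\frac p{\gamma+p(1-\gamma)}\Big)\frac\gamma{\gamma+p(1-\gamma)/4}.
\end{equation}
As $\gamma\to0$, the value $f_\gamma(p)$ tends to $1$ if $p/\gamma\to0$, to $6/5$ if $p=\gamma$, and to $0$ if $p/\gamma\to\infty$.

Let $N=2n$, and let $\mb Q_0$ be block diagonal with $n$ such blocks, with $\gamma_j=\delta^{2j}$ for $j=1,\ldots,n$. For $\mb Q_0$, the right side of~\eqref{eq:sym} is $\frac3{16n}\sum_jf_{\gamma_j}(p)$. Fix $k\in\{1,\ldots,n\}$. As $\delta\to0$, the values of $\sum_jf_{\gamma_j}$ at
\[
p=\delta^{2k+1},\qquad p=\delta^{2k},\qquad p=\delta^{2k-1}
\]
tend to $k$, $k+1/5$, and $k-1$, respectively. Choose $\delta$ so that the middle value is strictly the largest for every $k$.

For fixed $p>0$, the right side of~\eqref{eq:sym} is continuous over all stochastic $\mb Q$. These finitely many strict inequalities therefore persist for $\mb Q=(1-\xi)\mb Q_0+\xi\mb 1\mb 1^{\mathsf T}/N$ with small $\xi>0$. This matrix is symmetric and positive, and $\Jb$ has a local maximum in each of the $n$ disjoint intervals $(\delta^{2k+1},\delta^{2k-1})$. The maxima are strict because $\Jb$ is rational and nonconstant.

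\section{Proof of Lemma~\ref{lem:disc}}\label{app:disc}
Let $\mb S_{ij}$ be the stochastic matrix on $\mathcal N^3$ that advances the source by one step, then updates Bob's sample if $i=1$ and Eve's sample if $j=1$. Define
\[
\mb P_1=ph_{11}\mb S_{11}+ph_{01}\mb S_{01},\qquad
\mb P_0=(1-ph)\mb S_{00}+ph_{10}\mb S_{10}.
\]
Then $\pi_k=\pi\mb P_1\mb P_0^k$. Together with~\eqref{eq:pi}, \eqref{eq:u}, and~\eqref{eq:rep}, this expresses $F$ as a rational function of $p$. We show that, on each disc and for $c\in\{h,\hb,\he\}$, the matrix $\mb R(cp)$ has no pole and
\begin{equation}\label{eq:three}
\|\mb R(cp)\|\le3,\qquad 1-\|\mb T_p\|\ge\frac1{2\kappa^2},\qquad \sum_{k<k_0}\|\mb P_1\mb P_0^k\|\le9 .
\end{equation}
These bounds give $\|\pi\|_1\le9$, $\sum_{k<k_0}\|\pi_k\|_1\le81$, and $\|\mb u_{k,b}\|\le2\kappa^2$. By~\eqref{eq:rep}, $F$ then has no pole, and $|F|\le(9+2\cdot81)\,2\kappa^2=342\kappa^2$.

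\textit{Case 1: $q=0$.}
By~\eqref{eq:res}, $\mb R(z)=(\mb I+z\bs\Gamma\mb Q)^{-1}(\bs\Pi+z\bs\Gamma)$ as rational functions. For $|z|\le1/(4\kappa)$, the inverse exists and $\|\mb R(z)\|\le\frac43\cdot\frac54<3$. Next,
\[
\|\mb T_p\|\le\|\bs\Delta\|+|p|\le1-\frac3{4\kappa}.
\]
Finally, $\|\mb P_1\|\le|p|$, $\|\mb P_0\|\le1+2|p|$, and $k_0|p|\le1/4$. The sum in~\eqref{eq:three} is thus at most $\frac14e^{1/2}$.

\textit{Case 2: $q>0$.}
Since $|p-q|\le q/2$, we have $|1-cp|\le1-cq/2$ and $|cp|\le3cq/2$. Hence
\begin{equation}\label{eq:ratio}
\frac{|cp|}{1-|1-cp|}\le3,
\end{equation}
and the geometric series for $\mb R(cp)$ gives the first bound. Also,
\[
1-|p|h_{10}\ge\frac{1-qh_{10}}2\ge\frac{\he}2,
\]
so~\eqref{eq:row} gives the second.

For the third, a later update at Bob overwrites an earlier one, so $\mb S_{00}\mb S_{10}=\mb S_{10}^2$. By induction, $\mb P_0^j\mb S_{10}=(1-p\he)^j\mb S_{10}^{j+1}$. Expanding $\mb P_0^k$ according to the last factor $\mb S_{10}$ yields
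\[
\mb P_0^k=(1-ph)^k\mb S_{00}^k+ph_{10}\sum_{i+j=k-1}(1-p\he)^j(1-ph)^i\,\mb S_{10}^{j+1}\mb S_{00}^i .
\]
Using $\|\mb P_1\|\le|p|\he$, \eqref{eq:ratio}, and $h=\he+h_{10}$, we obtain
\[
\sum_{k\ge0}\|\mb P_1\mb P_0^k\|
\le\frac{|p|\he}{1-|1-ph|}\Big(1+\frac{|p|h_{10}}{1-|1-p\he|}\Big)
\le\frac3h(\he+3h_{10})\le9 .
\]

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
We use two known results on polynomials of degree at most $n$. Interpolation, and evaluation at $\mathcal O(n)$ points, take $n\operatorname{polylog}n$ operations~\cite[Ch.~10]{GG}. If all zeros lie in the unit disc, they can all be approximated to within $2^{-b}$ in $n\operatorname{polylog}(n+b)$ operations, with no assumption on their separation~\cite{Pan}; see also~\cite{NR}.

Computing $\kappa$ costs $\mathcal O(N^\theta)$ operations. Put $B=342\kappa^2$ and $n=\lceil\log_3(15B/\epsilon)\rceil$, so that $n=\mathcal O(\log(\kappa/\epsilon))$.

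\subsubsection{Partition}
Set $q_0=0$ and $q_{l+1}=\min\{1,q_l+\varrho(q_l)/4\}$, stopping at $1$. Then $q_1=1/(16\kappa)$. Note that
\[
1-qh_{10}\ge\max\{1-q,\he\}\ge\frac{1-q+\he}2 .
\]
Every step other than the first and last therefore either multiplies $q_l$ by $9/8$ or multiplies $1-q_l+\he$ by at most $15/16$. The first quantity increases within $[1/(16\kappa),1]$, and the second decreases within $[1/\kappa,2]$. Hence there are $\mathcal O(\log\kappa)$ intervals.

\subsubsection{Interpolation}
Fix an interval and let $f(t)=F(q_l+t(q_{l+1}-q_l))$. By Lemma~\ref{lem:disc}, $f$ is holomorphic on $|t|\le4$ and bounded there by $B$. Cauchy's estimate gives $|f'|\le B/3$ on $[0,1]$.

Evaluate $f$ at $t_j=j/n$, $j=1,\ldots,n$, by Theorem~\ref{thm:main}. Let $P_0$ be the interpolating polynomial of degree less than $n$. Hermite's remainder formula is
\[
f(t)-P_0(t)=\frac1{2\pi\mathrm i}\oint_{|z|=4}\frac{f(z)}{z-t}\prod_{j=1}^n\frac{t-t_j}{z-t_j}\,dz,
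\]
and it gives $|f-P_0|\le\frac43B3^{-n}$ on $[0,1]$. To control the leading coefficient, set $P(t)=P_0(t)+B3^{-n}t^n$. Then
\begin{equation}\label{eq:approx}
|f(t)-P(t)|\le\tfrac73B3^{-n}\le\epsilon/5,\qquad 0\le t\le1 .
\end{equation}

\subsubsection{Candidates}
By Lagrange's formula, the absolute values of the coefficients of $P_0$ sum to at most
\[
B\sum_{j=1}^n\frac{(2n)^{n-1}}{(j-1)!\,(n-j)!}=B\,\frac{4^{n-1}n^n}{n!}\le B(4e)^n .
\]
Cauchy's root bound places all zeros of $P'$ in $|t|\le1+(12e)^n$. After rescaling, the root finder with $b=\mathcal O(n)$ approximates them to within $3^{-n}$ in $n\operatorname{polylog}n$ operations.

Take the real parts of these approximations, together with $0$ and $1$, and project them onto $[3^{-n},1]$. These are the candidates for the interval. The algorithm selects the candidate with the largest polynomial value over all intervals and returns the corresponding probability $\hat p>0$.

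\subsubsection{Accuracy and Cost}
Consider an interval containing a maximizer of $F$ over $[0,1]$, and let $t^*$ maximize its polynomial $P$ on $[0,1]$. The point $t^*$ is an endpoint or a zero of $P'$, so some candidate $\tilde t$ is within $3^{-n}$ of it. The derivative bound gives $|f(\tilde t)-f(t^*)|\le\epsilon/5$. Applying~\eqref{eq:approx} once at the output and three times on this interval gives
\[
F(\hat p)\ge P(\tilde t)-\frac\epsilon5\ge f(t^*)-\frac{3\epsilon}5\ge P(t^*)-\frac{4\epsilon}5\ge\max_{[0,1]}F-\epsilon .
\]
Each of the $\mathcal O(\log\kappa)$ intervals needs $n$ evaluations of cost $\mathcal O(L^\theta)$ and $n\operatorname{polylog}n$ further operations.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\subsubsection{A Family of Sources}
For $n\times n$ matrices $\mb A_1,\mb A_2,\mb A_3$, let
\[
\mb A=\begin{bmatrix}0&\mb A_1&0\\0&0&\mb A_2\\\mb A_3&0&0\end{bmatrix}\otimes\frac12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad
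\bs\Pi=\frac1N\mb 1\mb 1^{\mathsf T},\qquad \mb Q=\bs\Pi+\mb A .
\]
When the $3n^2$ variable entries are small, $\mb Q$ is positive and doubly stochastic. Since $\mb A\bs\Pi=\bs\Pi\mb A=0$, we have $\mb Q^k=\bs\Pi+\mb A^k$ for $k\ge1$. The diagonals of $\mb A$ and $\mb A^2$ vanish, and $\tr\mb A^3=3\tr(\mb A_1\mb A_2\mb A_3)$.

At the stated parameters, $h_{11}=h_{10}=1/2$ and $\mb T_p=\mb Q/2$. In Corollary~\ref{cor:rs}, we thus have $\mb G=(\mb I-\mb Q/2)^{-1}$, $\mb g=2\cdot\mb 1$, and $\pi(x,x,b)=G_{b,x}/(2N)$. Consequently,
\[
\Jb=1-\frac{\tr\mb G}{2N},\qquad
\Db=2-\frac1N\sum_b\frac{[\mb G^2]_{b,b}}{G_{b,b}} .
\]
Up to terms of degree at least four in the variables,
\[
G_{b,b}=1+\frac1N+\frac18[\mb A^3]_{b,b},\qquad
[\mb G^2]_{b,b}=1+\frac3N+\frac12[\mb A^3]_{b,b}.
\]
The homogeneous cubic Taylor terms of $\Jb$ and $\Db$ are therefore
\[
-\frac3{16N}\tr(\mb A_1\mb A_2\mb A_3)\qquad\text{and}\qquad
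-\frac{3(3N+1)}{8(N+1)^2}\tr(\mb A_1\mb A_2\mb A_3),
\]
respectively. Both coefficients are nonzero.

\subsubsection{Extracting a Matrix Product}
Each metric depends on all $3n^2$ variables, each entry of $\mb Q$ involves at most one variable, and each operation reads at most two entries. Hence $\ell\ge3n^2/2$, and forming $\mb Q$ from the variables costs $\mathcal O(\ell)$ operations.

The program does not divide by zero at $\mb Q=\bs\Pi$. Every intermediate result is thus a power series in the variables, and every divisor has a nonzero constant term. Following~\cite{Str73}, keep the homogeneous components of degrees $0,\ldots,3$ of each result. The degree-zero components are fixed constants, and each operation is simulated by $\mathcal O(1)$ additions and multiplications. This computes $\tr(\mb A_1\mb A_2\mb A_3)$ in $\mathcal O(\ell)$ operations.

By the Baur--Strassen theorem~\cite{BS}, a straight-line program for a function yields one for all its first partial derivatives, with length increased by at most a constant factor. Since
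\[
\frac{\partial\tr(\mb A_1\mb A_2\mb A_3)}{\partial[\mb A_3]_{k,i}}=[\mb A_1\mb A_2]_{i,k},
\]
we obtain $\mb A_1\mb A_2$ in $\mathcal O(\ell)$ operations. No exponent below $\omega$ is therefore achievable, and Theorem~\ref{thm:main} achieves every exponent above $\omega$.

\begin{thebibliography}{99}
\bibitem{Wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1355--1387, 1975.
\bibitem{Chen} H.~Chen, Q.~Wang, P.~Mohapatra, and N.~Pappas, ``Secure status updates under eavesdropping: Age of information-based physical layer security metrics,'' arXiv:2002.07340, 2020.
\bibitem{Wang} Q.~Wang, B.~Li, C.~Sun, L.~Zhao, C.~Liu, and N.~Pappas, ``Version age-of-information-based semantic secrecy region analysis,'' arXiv:2609.39479, 2026.
\bibitem{Tsiamis} A.~Tsiamis, K.~Gatsis, and G.~J. Pappas, ``State-secrecy codes for networked linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~5, pp. 2001--2015, 2020.
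\bibitem{LPa} B.~Li and N.~Pappas, ``Joint accuracy and confidentiality in semantic-aware secure remote reconstruction,'' arXiv:2605.00258, 2026.
\bibitem{LP} B.~Li and N.~Pappas, ``Legitimate reconstruction advantage in wiretapped semantics-aware remote monitoring,'' arXiv:2610.21819, 2026.
\bibitem{SKP} M.~Salimnejad, M.~Kountouris, and N.~Pappas, ``Real-time reconstruction of Markov sources and remote actuation over wireless channels,'' \emph{IEEE Trans. Commun.}, vol.~72, no.~5, pp. 2701--2715, 2024.
\bibitem{LUA} S.~Liyanaarachchi, S.~Ulukus, and N.~Akar, ``Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems,'' arXiv:2601.22098, 2026.
\bibitem{GZB} G.~Golnari, Z.-L. Zhang, and D.~Boley, ``Random walk fundamental tensor and its applications to network analysis,'' arXiv:1801.08583, 2018.
\bibitem{Str73} V.~Strassen, ``Vermeidung von Divisionen,'' \emph{J. Reine Angew. Math.}, vol. 264, pp. 184--202, 1973.
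\bibitem{BS} W.~Baur and V.~Strassen, ``The complexity of partial derivatives,'' \emph{Theoret. Comput. Sci.}, vol.~22, no.~3, pp. 317--330, 1983.
\bibitem{Musco} C.~Musco, P.~Netrapalli, A.~Sidford, S.~Ubaru, and D.~P. Woodruff, ``Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness,'' arXiv:1704.04163, 2017.
\bibitem{Pan} V.~Y. Pan, ``Optimal and nearly optimal algorithms for approximating polynomial zeros,'' \emph{Comput. Math. Appl.}, vol.~31, no.~12, pp. 97--138, 1996.
\bibitem{NR} C.~A. Neff and J.~H. Reif, ``An efficient algorithm for the complex roots problem,'' \emph{J. Complexity}, vol.~12, no.~2, pp. 81--115, 1996.
\bibitem{Moroz} G.~Moroz, ``New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems,'' arXiv:2106.02505, 2021.
\bibitem{Str69} V.~Strassen, ``Gaussian elimination is not optimal,'' \emph{Numer. Math.}, vol.~13, pp. 354--356, 1969.
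\bibitem{GG} J.~von~zur Gathen and J.~Gerhard, \emph{Modern Computer Algebra}, 3rd~ed. Cambridge University Press, 2013.
\end{thebibliography}

\end{document}
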